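# Tight Convergence Bounds for Dynamic Learning-Rate Control in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yorulmaz and Başar (2025) showed that the decentralized algorithm MG-DLRC-OMWU approaches a coarse correlated equilibrium (CCE) at rate $O(H^{7/2}N\log^2A\,\log T/T)$ in Markov games with $N$ players, horizon $H$ and at most $A$ actions per player. We determine how far this guarantee can be improved for that algorithm. With its original parameters, and when $HN\ge C\log A$ for an absolute constant $C$, its worst-case gap is $\Theta(\min\{H,\,H^{7/2}N\log A/T\})$. Thus the factor $\log T$ can be removed, while $H^{7/2}N$ cannot. Over all step sizes and all nondecreasing averaging weights, its best worst-case gap is $\Theta(\min\{H,\,H^{5/2}/\sqrt T,\,H^3\sqrt N/T\})$, for $H,N\ge2$ and any fixed $A\ge201$. The limit comes from a threshold at step sizes of order $1/(H\sqrt N)$, above which the algorithm fails to converge in a game with $2^{O(N)}$ states. Below the threshold, our analysis also gives regret independent of $T$ for DLRC-OMWU in normal-form games. Finally, centering the feedback at the smoothed value, as one of the original pseudocodes does, destroys every uniform convergence rate.

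**Keywords:** Learning in games, Markov games, coarse correlated equilibrium, lower bounds

## 1. Introduction

A standard approach to multi-agent reinforcement learning places a no-regret learner at every state and links the learners through slowly updated value estimates (Bai et al., 2020; Zhang et al., 2022). With exact feedback and optimistic learners, it converges at rates close to $1/T$. This is known for Nash equilibria of zero-sum Markov games (Yang and Ma, 2023), and for correlated equilibria and CCE of general-sum ones (Cai et al., 2024; Mao et al., 2024).

Yorulmaz and Başar (2025), abbreviated [YB], used the dynamic learning-rate control (DLRC) of Soleymani et al. (2025) as the local learner and obtained the rate $\log T/T$. They asked whether the logarithm can be removed, and whether the dependence on $H$ and $A$ can be improved. We answer these questions for their algorithm, with lower bounds that match in $H$, $N$ and $T$.

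**Table 1:** Worst-case CCE gap of MG-DLRC-OMWU for fixed $A\ge201$. The trivial cap $H$ is omitted.

| Parameters | Previous bound | This paper |
|---|---|---|
| Original, with $HN$ large | $O(H^{7/2}N\log T/T)$ | $\Theta(H^{7/2}N/T)$ |
| Step size $\eta\le c/(H\sqrt N)$ | – | $\Theta(H^2/(\eta T))$ |
| Step size $\eta\ge C/(H\sqrt N)$ | – | $\Theta(H^2/(\eta T)+\eta H^3)$ |
| Best step size and weights | $O(H^{7/2}N\log T/T)$ | $\Theta(\min\{H^{5/2}/\sqrt T,\ H^3\sqrt N/T\})$ |

In normal-form games, fast rates rest on bounding regret by the variation of the utilities (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Daskalakis et al. (2021) reached polylogarithmic regret by comparing finite differences of successive orders. Soleymani et al. (2025) proved regret $O(N\log^2A\log T)$ for DLRC-OMWU.

Constant regret has since been obtained with new rules. These include the multiplicatively optimistic rule of Soleymani and Piliouras (2026), with regret $O(\sqrt N\log A)$, and the cautiously adaptive optimistic Hedge of Ha and Luo (2026), which is the closest in spirit to DLRC. Running such a rule backward, one step of the horizon at a time, already gives some $O(1/T)$ method for Markov games. Our upper bound shows that the update rule of [YB] attains this rate unchanged, at every $T$. Its proof borrows the finite-difference idea of Daskalakis et al. (2021). It also controls movement in Hellinger distance, as Soleymani and Piliouras (2026) do.

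On the side of lower bounds, Tsuchiya (2026) showed that optimistic Hedge can have regret of order $\log A/\eta$ in matrix games. Dagan et al. (2026) turned its oscillations into regret lower bounds. Our two constructions start from the same phenomena. They add the dependence on the horizon and on the number of players, and they hold for all nondecreasing weights. They concern this family of algorithms, and not all uses of the oracles. Indeed, other methods solve zero-sum matrix games at rate $\tilde O(T^{-3/2})$ (Karmarkar et al., 2026).

## 2. Preliminaries

### 2.1 Multi-player General-sum Markov Games

A Markov game has $N$ players, horizon $H$, finitely many states and an initial state $s_1$. Each player has at most $A\ge2$ actions. At step $h$, a joint action $a$ in state $s$ gives player $i$ the reward $r_{i,h}(s,a)\in[0,1]$, and the next state is drawn from $P_h(\cdot\mid s,a)$.

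In each round the players choose a Markov product policy. At every $(h,s)$, each player then learns the expected reward and next-state distribution of each of its actions against the others' policies.

### 2.2 Correlated Policies and Coarse Correlated Equilibrium

A correlated policy $\pi$ may use shared randomness. Let $V_i^\pi$ be player $i$'s expected return from $s_1$. Let $V_i^{\dagger,\pi_{-i}}$ be its largest return under a unilateral deviation that does not see the shared randomness. Then
$$\mathrm{Gap}(\pi)=\max_i\big(V_i^{\dagger,\pi_{-i}}-V_i^\pi\big)\le H.$$

### 2.3 Weights and Notation

*Weights* are numbers $0<w_1\le w_2\le\cdots$. We put
$$W_t=\sum_{j\le t}w_j,\qquad \alpha_t^j=w_j/W_t,\qquad \alpha_t=\alpha_t^t.$$
The *standard weights* $w_t=\binom{H+t-1}{H}$ give the schedule $\alpha_t=(H+1)/(H+t)$ used in [YB].

Logarithms are natural. Products and square roots of vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm. The symbols $c,C,\lesssim,\asymp$ refer to positive absolute constants.

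## 3. Algorithm and the Main Results

MG-DLRC-OMWU has a step size $\eta>0$, weights $w$, and a parameter $\gamma\ge70\log^2A$. The original parameters are the standard weights, $\eta=1/(24H^{3/2}N)$ and $\gamma=\Theta(\log^2A)$. In the notation of [YB], $\gamma=\tilde\alpha-1$.

### 3.1 Policy Update

Fix a player $i$ and a pair $(h,s)$. Starting from $u^0=0$, the player computes
$$R^t=\sum_{j<t}\frac{w_j}{w_t}u^j+u^{t-1},\qquad \lambda_t=\arg\max_{\lambda\in(0,1]}\Big\{\gamma\log\lambda+\log\sum_ke^{\lambda R^t(k)}\Big\},$$
and plays $x^t=\pi^t_{i,h}(\cdot\mid s)=\mathrm{softmax}(\lambda_tR^t)$.

### 3.2 Value Update

For $h=H,\dots,1$, with $V^t_{i,H+1}=0$, set
$$Q^t_{i,h}=r_{i,h}+P_hV^t_{i,h+1},\qquad V^t_{i,h}(s)=(1-\alpha_t)V^{t-1}_{i,h}(s)+\alpha_t\,\mathbb E_{a\sim\pi_h^t(s)}Q^t_{i,h}(s,a).$$
The utility vector is $\nu^t(k)=\mathbb E_{a_{-i}\sim\pi^t_{-i,h}(s)}Q^t_{i,h}(s,k,a_{-i})$, and the feedback is
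$$u^t=\eta\big(\nu^t-\langle\nu^t,x^t\rangle\mathbf 1\big).\tag{1}$$

### 3.3 Policy Output

The output $\bar\pi^T$ starts from $j_0=T$. At step $h$ it draws a shared index $j_h=j\le j_{h-1}$ with probability $\alpha^j_{j_{h-1}}$, and plays $\pi_h^{j_h}$. Together these rules form Algorithm 3 of [YB].

### 3.4 Main Results

**Theorem 1 (Upper bounds).** *With the standard weights, in every game and for every $\eta$ and $T$,*
$$\mathrm{Gap}(\bar\pi^T)\lesssim\frac{H^2\log A}{\eta T}+\eta H^3.$$
*There is an absolute constant $c_0>0$ such that, if $\eta\le c_0/(H\sqrt N)$, then*
$$\mathrm{Gap}(\bar\pi^T)\lesssim\frac{H^2}{\eta T}\big(\log A+\eta^2H^2N\gamma\big).$$

**Theorem 2 (Small steps are slow).** *For all $\eta,w,T$, there is a game with one state in which*
$$\mathrm{Gap}(\bar\pi^T)\ge\min\Big\{\frac H6,\ \frac{H^2\log A}{12\eta(T+H)}\Big\}.$$

**Theorem 3 (Large steps do not converge).** *There is an absolute constant $C_0$ with the following property. Let $H,N\ge2$, $A\ge201$ and $\eta\ge C_0/(H\sqrt N)$. There is a game with $2^{O(N)}$ states in which, for all weights and all $T$,*
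$$\mathrm{Gap}(\bar\pi^T)\gtrsim\min\{H,\ \eta H^3\}.$$

In both constructions $\lambda_t=1$ throughout. Theorems 2 and 3 therefore also hold for optimistic Hedge with the same value update and output rule.

Let $\mathrm{Gap}^*(\eta,w,T)$ be the supremum of $\mathrm{Gap}(\bar\pi^T)$ over games with the given $H,N,A$ and any number of states.

**Corollary 4 (Rates).** *Let $\gamma=\Theta(\log^2A)$.*

*(i) If $HN\ge C\log A$, then the original parameters give*
$$\mathrm{Gap}^*\asymp\min\Big\{H,\ \frac{H^{7/2}N\log A}T\Big\}.$$

*(ii) If $H,N\ge2$ and $A\ge201$, then*
$$\inf_{\eta,w}\mathrm{Gap}^*\gtrsim\min\Big\{H,\ H^{5/2}\sqrt{\frac{\log A}T},\ \frac{H^3\sqrt N\log A}T\Big\}.$$
*The standard weights, with a suitable $\eta$, attain this bound with $\log^{3/2}A$ in place of $\log A$ in the last term.*

### 3.5 Analysis

Put $Z^t=\sum_{j\le t}(w_j/w_t)u^j$. The weighted regret of the player at $(h,s)$ is
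$$\mathrm{reg}^t_{i,h}(s)=\frac{\alpha_t}\eta\max_kZ^t(k).$$
We use the following known facts.

**Lemma 5 ([YB], Appendix A).** *The value of the output rule, started at $(h,s)$ with index $t$, is $V^t_{i,h}(s)$. Let $\delta_h^t$ be its largest deviation gain over all players and states, with $\delta^t_{H+1}=0$. Then*
$$\delta_h^t\le\sum_{j\le t}\alpha_t^j\delta^j_{h+1}+\max_{i,s}\mathrm{reg}^t_{i,h}(s).$$
*The standard weights satisfy $\sum_{j\le t}\alpha_t^j/j\le(1+1/H)/t$.*

Theorem 1 thus reduces to a statement about a single state.

**Theorem 6 (Per-state regret).** *Let $N$ players use the policy update and (1) in normal-form games with payoffs $Q_i^t\in[0,H]$. Put $\kappa=\eta H$. Assume one of the following:*

*(a) the weights are standard and $\|Q_i^t-Q_i^{t-1}\|_\infty\le\alpha_tH$;*

*(b) $w_t\equiv1$, $H=1$, and the game does not change with $t$.*

*Then, for every player and every $T$,*
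$$\max_kZ^T(k)\lesssim\begin{cases}\log A+\kappa^2/\alpha_T&\text{if }\kappa\le1/2,\\ \log A+\kappa^2N\gamma&\text{if }\kappa\sqrt N\le c_0.\end{cases}$$

Case (b) is DLRC-OMWU. For $\gamma=\Theta(\log^2A)$ and $\eta=c/\sqrt{N\log A}$, its regret is therefore $O(\sqrt N\log^{3/2}A)$ at all times.

The idea of the proof is as follows. The earlier analyses bound the squared path length, which behaves like $\sum_t\lambda_t^2\|u^t\|^2$, by the decrease of a potential. This potential can fall by order $\gamma\log T$ as $\lambda_t\to0$, which produces the logarithm. We transform it into a nonnegative potential. That bounds only the smaller sum $\sum_t\lambda_t^4\|u^t\|^2$, but does so uniformly in $T$. The smaller sum controls the *second* differences of play. One summation by parts then shows that second differences suffice to control the regret.

### 3.6 The Centering of the Feedback

Section 3.1 and Algorithm 3 of [YB] use the feedback (1). Line 8 of their Algorithm 1 instead subtracts the smoothed value:
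$$u^t=\eta\big(\nu^t-V^t_{i,h}(s)\mathbf 1\big).\tag{2}$$
The two algorithms are stated there to be equivalent. For optimistic Hedge a common shift would not matter, but $\lambda_t$ depends on it.

**Proposition 7.** *Use (2) and the standard weights. For every $T\ge\max\{20,2/\eta\}$, there is a game with $H=1$, two players and two actions each, in which $\mathrm{Gap}(\bar\pi^T)\ge10^{-4}/\gamma$.*

The convergence theorem of [YB] therefore needs (1) in that line. This correction requires no extra information or storage.

## 4. Conclusion

For fixed $A\ge201$, we have determined the best rate of MG-DLRC-OMWU in $H$, $N$ and $T$. Its guarantee can lose the factor $\log T$, and retuning gains a further factor $\sqrt{HN}$ in the $1/T$ regime. No step size or nondecreasing weights gain more in that regime.

Three questions remain. The two sides of Corollary 4(ii) differ by up to $\sqrt{\log A}$. The stability threshold is located only up to a constant factor. Finally, the dependence on $N$ in Theorem 3 uses exponentially many states, so larger steps may be safe when states are few.

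## Appendix A. Technical Tools and Their Proofs

For a positive probability vector $x$ with at most $A$ entries, write
$$\|v\|_x^2=\langle x,v^2\rangle,\qquad \ell=\log x-\langle x,\log x\rangle.$$
If $k\sim x$, then $\Pr(-\log x_k>\log A+y)\le e^{-y}$. Hence
$$\|\ell\|_x^2\le(\log A+\sqrt2)^2\le\gamma/2,\qquad\|\ell^2\|_x\lesssim\gamma.\tag{3}$$

Let
$$J_R(\lambda)=\gamma\log\lambda+\log\sum_ke^{\lambda R(k)},\qquad \Phi(R)=\max_{\lambda\in(0,1]}J_R(\lambda).$$
At $x=\mathrm{softmax}(\lambda R)$ we have $J_R'=\gamma/\lambda+\langle x,R\rangle$ and $J_R''=(\|\ell\|_x^2-\gamma)/\lambda^2\le-\gamma/2$. So the maximizer $\lambda(R)$ is unique and locally Lipschitz, and it is smooth where it is below one. Write $x(R)$ for the resulting policy and $\xi(R)=\sqrt{x(R)}$.

The function $\Phi$ is convex with gradient $\lambda x$, so it is 1-Lipschitz in $\|\cdot\|_\infty$. Also $\Phi(0)\le\log A$ and $\Phi(R)\ge\max_kR(k)$. The log-sum term equals $\lambda\langle x,R\rangle$ plus the entropy of $x$. Combining this with first-order optimality gives
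$$\lambda\langle x,R\rangle\ge-\gamma\ \ (\text{with equality if }\lambda<1),\qquad\Phi(R)\ge\gamma(\log\lambda-1),\tag{4}$$
$$\max_kR(k)\ge0\ \Longrightarrow\ J_R'(1)\ge\gamma-\log A>0\ \Longrightarrow\ \lambda(R)=1.\tag{5}$$

**Lemma 8 (Smoothness of the policy map).** *Let $\lambda,x,\xi$ be evaluated at $R$, and let $\|v\|_\infty,\|v_\pm\|_\infty\le1$.*

*(i) $\big|\log(\lambda(R+v)/\lambda)\big|+|\xi(R+v)-\xi|\lesssim\lambda\|v\|_x$.*

*(ii) $c\lambda^2\min_{\tau\in[0,1]}\mathrm{Var}_{x(R+\tau v)}(v)\le\Phi(R+v)-\Phi(R)-\lambda\langle x,v\rangle\le C\lambda^2\|v\|_x^2$.*

*(iii) $|\xi(R+v_+)+\xi(R+v_-)-2\xi|\lesssim\lambda\|v_++v_-\|_x+\lambda^2(\|v_+\|_x+\|v_-\|_x)$.*

*(iv) For $\rho\in[1/2,1]$, we have $\lambda\le\lambda(\rho R)\le\lambda/\rho$ and $|\xi(\rho R)-\xi|\lesssim(1-\rho)\sqrt\gamma$.*

**Proof.** Evaluate all quantities at $R+\tau v$, and let primes denote derivatives in $\tau$. Put
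$$\theta=\lambda(R+\tau v)\cdot(R+\tau v),\qquad z=\lambda v,\qquad\bar z=z-\langle x,z\rangle,\qquad\vartheta=\lambda'/\lambda.$$
Then $\theta'=z+\vartheta\theta$. With $\psi=\bar z+\vartheta\ell$, we have $x'=x\psi$ and $\xi'=\xi\psi/2$.

Almost everywhere on $\{\lambda=1\}$ we have $\vartheta=0$. Where $\lambda<1$, differentiating $\langle x,\theta\rangle=-\gamma$ gives
$$\vartheta=\frac{\langle x,(1+\ell)z\rangle}{\gamma-\|\ell\|_x^2}.$$
By (3), in both cases $|\vartheta|\le2\|z\|_x/\sqrt\gamma\le1$ and $\|\psi\|_x\le3\|z\|_x$.

The derivative of $\|v\|_x=|\xi v|$ is therefore at most $\frac32\|v\|_x$ in absolute value. So both $\lambda$ and $\|v\|_x$ change by at most constant factors along the segment. Integrating $\vartheta$ and $\xi'$ proves (i).

Next, $\Phi'=\langle x,z\rangle$ and $\Phi''=\mathrm{Var}_x(z)+\vartheta\langle x,(1+\ell)z\rangle$. The last term lies in $[0,2\|z\|_x^2]$. This proves (ii).

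If $\lambda(R)\ge1/3$, then (iii) follows from (i). Otherwise $\lambda\le e/3<1$ on both segments, and everything is smooth there. Put $\chi=\lambda''/\lambda$ and $q=\|z\|_\infty\|z\|_x$. Then
$$\theta''=2\vartheta z+\chi\theta,\qquad\psi'=2\vartheta\bar z+\chi\ell-\|\psi\|_x^2.$$
Differentiating $\langle x,\theta\rangle=-\gamma$ twice gives
$$\chi\,(\gamma-\|\ell\|_x^2)=\langle x,\psi^2(\ell+2)\rangle+2\vartheta\langle x,(1+\ell)z\rangle.$$
By (3), $\|\psi^2\|_x\lesssim q$, and so $|\chi|\lesssim q/\sqrt\gamma$. It follows that
$$|\xi''|=\|\psi^2/4+\psi'/2\|_x\lesssim q\le\lambda^2\|v\|_x.$$
Taylor's formula along $v_+$ and $v_-$ proves (iii), because the two linear terms add up to the derivative in the direction $v_++v_-$.

For (iv), note that $J_{\rho R}(\cdot)=J_R(\rho\,\cdot)-\gamma\log\rho$. Hence $\rho\lambda(\rho R)=\min\{\lambda,\rho\}\in[\rho\lambda,\lambda]$. The derivative of $\sqrt{\mathrm{softmax}(\mu R)}$ in $\log\mu$ is $\xi\ell/2$, whose norm is at most $\sqrt\gamma$. ∎

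**Lemma 9 (Second differences of product distributions).** *Let $\xi_j,\xi_j^\pm$ be nonnegative unit vectors. Let $\pi,\pi^\pm$ be the product distributions with marginals $\xi_j^2,(\xi_j^\pm)^2$. Put $m=\sum_j\sum_\pm|\xi_j^\pm-\xi_j|^2$. Then*
$$\|\pi^++\pi^--2\pi\|_1^2\lesssim\sum_j|\xi_j^++\xi_j^--2\xi_j|^2+\min\{m,1\}^2.$$

**Proof.** The left side is at most 16, so assume $m\le1$. Write $\xi_j^\pm=c_j^\pm\xi_j+p_j^\pm$ with $p_j^\pm\perp\xi_j$. Then $c_j^\pm=1-|\xi_j^\pm-\xi_j|^2/2\in[0,1]$ and $\sum_j|p_j^\pm|^2\le m$.

Expand $\Xi^\pm=\bigotimes_j\xi_j^\pm$ into its $2^N$ orthogonal terms. Those with at least two factors $p_j^\pm$ have total squared norm at most $e^m-1-m\le m^2$. Any product of the $c_j^\pm$ over distinct $j$ is within $m/2$ of one. Thus, with $\Xi=\bigotimes_j\xi_j$,
$$\Xi^\pm=\Xi+\sum_jp_j^\pm\otimes\xi_{-j}+O(m)$$
in Euclidean norm. By orthogonality, $|\Xi^\pm-\Xi|^2\lesssim m$ and
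$$|\Xi^++\Xi^--2\Xi|^2\lesssim\sum_j|\xi_j^++\xi_j^--2\xi_j|^2+m^2.$$
Now apply Cauchy–Schwarz to the identity
$$\pi^++\pi^--2\pi=2\Xi\,(\Xi^++\Xi^--2\Xi)+(\Xi^+-\Xi)^2+(\Xi^--\Xi)^2.\qquad∎$$

**Lemma 10 (Persistent oscillation).** *Let $f_0=0$, $|f_t|\le1$, and*
$$Y_t=\sum_{j<t}\frac{w_j}{w_t}f_j+f_{t-1}.\tag{6}$$
*Suppose that the following hold for all indices up to $T$:*

*(a) $f_1\le-1/3$;*

*(b) if $|Y_t|\ge1/3$, then $-\mathrm{sign}(Y_t)f_t\ge0.9$;*

*(c) if $1/3\le|Y_t|\le2/3$ and $|Y_{t+1}|\ge3/2$, then $|f_{t+1}|\ge|f_t|$.*

*Then $|Y_t|\ge1/3$ for $2\le t\le T+1$.*

**Proof.** Put $y_t=(-1)^{t+1}Y_t$, $\phi_t=(-1)^tf_t$ and $p_t=y_t-\phi_{t-1}$. Then $p_1=0$ and
$$p_{t+1}=\rho_t(\phi_t-p_t),\qquad \rho_t=w_t/w_{t+1}\in(0,1].$$
We show that $p_t\ge-1/2$ and $y_t\ge1/3$ for $t\ge2$. By (b), the second inequality implies $\phi_t\ge0.9$.

For the base cases, $p_2\in[0,1]$ and $y_2\ge1/3$. Then $p_3\ge-0.1$ and $y_3\ge0.8$.

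Suppose the claim holds at $t$ and $t+1$. If $p_{t+1}\le1.4$, then $\phi_{t+1}-p_{t+1}\ge-1/2$. Otherwise $\phi_t-p_t\ge p_{t+1}>1.4$. In that case $p_t<-0.4$, so $y_t\le0.6$, while $y_{t+1}\ge2.3$. By (c),
$$\phi_{t+1}-p_{t+1}\ge\phi_t-(\phi_t-p_t)\ge-1/2.$$
In both cases $p_{t+2}\ge-1/2$, and hence $y_{t+2}\ge0.4$. ∎

## Appendix B. Proof of Theorem 6

We omit the player index until Step 4. The entries of $u^t$ lie in an interval of length $\kappa$ that contains zero. Write
$$\Delta u^t=u^t-u^{t-1},\qquad\Delta^2u^t=u^{t+1}-2u^t+u^{t-1},\qquad\xi^t=\sqrt{x^t},\qquad\|\cdot\|_t=\|\cdot\|_{x^t}.$$
Put $\rho_t=w_t/w_{t+1}$, with $w_0=0$ and $Z^0=0$. Then
$$Z^t=R^t+\Delta u^t,\qquad\rho_{t-1}Z^{t-1}=R^t-u^{t-1}.\tag{7}$$

**Step 1: Two potentials.** Let $\kappa\le1/2$, and define
$$\sigma_t^2=\min_{\tau\in[0,1]}\mathrm{Var}_{x(R^t-\tau u^{t-1})}(u^{t-1}).$$
Apply Lemma 8(ii) at $R^t$ to both points in (7). The linear terms combine to $\lambda_t\langle x^t,u^t\rangle=0$, so
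$$\Phi(Z^t)-\Phi(\rho_{t-1}Z^{t-1})\le C\lambda_t^2\|\Delta u^t\|_t^2-c\lambda_t^2\sigma_t^2.$$

Define $\Psi=\varphi\circ\Phi$, where
$$\varphi(y)=\int_{-\infty}^y\min\{1,e^{2y'/\gamma}\}\,dy'.$$
The function $\Psi$ is nonnegative, convex and 1-Lipschitz, with $\Psi(0)\le\gamma$. Both values of $\Phi$ above are within one of $\Phi(R^t)$. By (4), we have $c\lambda_t^2\le\varphi'\le1$ between them.

For $F\in\{\Phi,\Psi\}$, convexity gives $F(\rho Z)-F(0)\le\rho(F(Z)-F(0))$. Using the mean value theorem for $\Psi$, and $\lambda_t\le1$ for $\Phi$, we obtain
$$w_t\big[F(Z^t)-F(0)\big]\le w_{t-1}\big[F(Z^{t-1})-F(0)\big]+w_t\big(C\lambda_t^2\|\Delta u^t\|_t^2-c\lambda_t^4\sigma_t^2\big).\tag{8}$$
Summing gives $\Phi(Z^T)\le\log A+C\kappa^2/\alpha_T$, which is the first claim.

From now on let $\kappa\sqrt N\le c_0$, with $c_0$ sufficiently small. Put $t_0=H+3$. For $t\le t_0$ we have $\|Z^t\|_\infty\le\kappa/\alpha_t\le4\kappa$, so we may assume $T>t_0$.

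Let $\varepsilon_t=\alpha_t$ in case (a) and $\varepsilon_t=0$ in case (b). For $t\ge H$ we have $\rho_t\ge1/2$, $1-\rho_t\le\varepsilon_t$ and $\varepsilon_{t+1}\asymp\varepsilon_t$. For a scalar sequence $f$, define
$$[\![f]\!]^2=\sum_{t=t_0}^T\frac{w_t}{w_T}f_t^2.$$
Two properties of this norm will be used repeatedly.

- If $|f_t|\le B$ for all $t$, shifting the index by one gives a sequence of norm at most $C([\![f]\!]+B)$.
- We have $[\![\varepsilon]\!]\le2$. In case (a), Lemma 5 gives $[\![\varepsilon]\!]^2\le\alpha_T^{-1}\sum_t\alpha_T^t(H+1)/t\le4$.

Put $n_t=\|u^t\|_t+\|u^{t-1}\|_t+\|u^{t-2}\|_t\le3\kappa$, and define
$$G=[\![\lambda_t\|\Delta u^t\|_t]\!],\qquad D=[\![\lambda_t^2\sigma_t]\!],\qquad E=[\![\lambda_t^2n_t]\!],\qquad K=[\![\|\Delta^2u^t\|_\infty]\!].$$
Sum (8) from $t_0$ to $T$. Since $\Psi\ge0$, we get
$$\Phi(Z^T)\le\log A+1+CG^2-cD^2,\qquad D^2\lesssim\gamma+G^2.\tag{9}$$

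**Step 2: Movement of one player.** Let $t\ge t_0-1$. By (7),
$$R^{t+1}=\rho_t(R^t+v_+),\qquad\rho_{t-1}R^{t-1}=R^t+v_-,$$
where
$$v_+=(1+1/\rho_t)u^t-u^{t-1},\qquad v_-=-(1+\rho_{t-1})u^{t-1}+\rho_{t-1}u^{t-2}.$$
Lemma 8(i) and (iv) give $\lambda_{t\pm1}\asymp\lambda_t$ and
$$|\log(\lambda_{t\pm1}/\lambda_t)|+|\xi^{t\pm1}-\xi^t|\lesssim\lambda_tn_t+\varepsilon_t\sqrt\gamma.\tag{10}$$

For each feedback vector $u$, both $\|u\|_x$ and $\mathrm{Var}_x(u)^{1/2}$ are $\kappa$-Lipschitz functions of $\sqrt x$. Since $u^{t-1}$ has mean zero under $x^{t-1}$, inequality (10) and Lemma 8(i) give
$$\|u^{t-1}\|_{t-1}\le\sigma_t+C\kappa(n_t+\varepsilon_t\sqrt\gamma).$$
Changing norms in the same way, for $t\ge t_0$ we get
$$n_t\le\sigma_{t-1}+\sigma_t+\sigma_{t+1}+C\kappa(n_{t-1}+n_t+n_{t+1}+\varepsilon_t\sqrt\gamma).$$
Multiply by $\lambda_t^2$ and take norms. The resulting term $C\kappa E$ can be absorbed on the left, so
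$$E\lesssim D+\kappa\sqrt\gamma.\tag{11}$$

Next, $v_++v_-=2\Delta u^t-\Delta u^{t-1}+O(\kappa\varepsilon_t)$ in sup norm. Also $\|\Delta u^{t-1}\|_t\le\|\Delta u^{t-1}\|_{t-1}+2\kappa|\xi^t-\xi^{t-1}|$. Lemma 8(iii) and (iv), with (10), therefore give
$$|\Delta^2\xi^t|\lesssim\lambda_t\|\Delta u^t\|_t+\lambda_{t-1}\|\Delta u^{t-1}\|_{t-1}+\lambda_t^2n_t+\varepsilon_t\sqrt\gamma.$$
Consequently,
$$[\![\,|\Delta^2\xi^t|\,]\!]\lesssim G+E+\sqrt\gamma.\tag{12}$$

**Step 3: Summation by parts.** Put $b_t=\sqrt{w_t/w_T}\,\lambda_t\xi^t$. By (10),
$$|b_{t+1}-b_t|\lesssim\sqrt{w_t/w_T}\,(\lambda_t^2n_t+\varepsilon_t\sqrt\gamma),\qquad\text{so}\qquad\sum_{t=t_0}^{T-1}|b_{t+1}-b_t|^2\lesssim E^2+\gamma.$$
Since $G^2=\sum_{t=t_0}^T\langle b_t^2\Delta u^t,u^t-u^{t-1}\rangle$, summation by parts yields
$$G^2\le4\kappa^2-\sum_{t=t_0}^{T-1}\langle b_t^2u^t,\Delta^2u^t\rangle+\sum_{t=t_0}^{T-1}\langle(b_t^2-b_{t+1}^2)u^t,\Delta u^{t+1}\rangle.$$
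The first sum has absolute value at most
$$\sum_t\frac{w_t}{w_T}\lambda_t^2\|u^t\|_t\|\Delta^2u^t\|_\infty\le EK.$$
For the second sum, use the coordinatewise identity
$$b_t^2-b_{t+1}^2=2b_{t+1}(b_t-b_{t+1})+(b_t-b_{t+1})^2.$$
By Cauchy–Schwarz, this sum is at most $C\kappa G\sqrt{E^2+\gamma}+C\kappa^2(E^2+\gamma)$. Absorbing the term with $G$, we find
$$G^2\lesssim EK+\kappa^2(E^2+\gamma).\tag{13}$$

**Step 4: Coupling the players.** Let $\pi^t$ be the joint distribution of play. Then
$$u_i^t(k)=\eta\,\mathbb E_{a\sim\pi^t}\big[Q_i^t(k,a_{-i})-Q_i^t(a)\big],$$
so $\|\Delta^2u_i^t\|_\infty\lesssim\kappa(\|\Delta^2\pi^t\|_1+\varepsilon_t)$.

Apply Lemma 9 at time $t$. By (10), $m\lesssim\sum_j\lambda_{j,t}^2n_{j,t}^2+N\gamma\varepsilon_t^2$. Cauchy–Schwarz gives
$$\Big(\sum_j\lambda_{j,t}^2n_{j,t}^2\Big)^2\le\Big(\sum_jn_{j,t}^2\Big)\sum_j\lambda_{j,t}^4n_{j,t}^2\le9N\kappa^2\sum_j\lambda_{j,t}^4n_{j,t}^2.$$
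Since $\min\{y,1\}^2\le y$ for $y\ge0$, it follows that
$$\min\{m,1\}^2\lesssim\sum_j\lambda_{j,t}^4n_{j,t}^2+N\gamma\varepsilon_t^2.$$
Put $M^2=\max_j(G_j^2+E_j^2+\gamma)$. With (12), we conclude that every player satisfies
$$K_i\lesssim\kappa\sqrt N\,M.\tag{14}$$

By (13) and (14), $G_i^2\lesssim\kappa\sqrt NM^2$. By (9) and (11), $E_i^2\lesssim\gamma+G_i^2$. Hence $M^2\lesssim\gamma+c_0M^2$. For small $c_0$ this gives $M^2\lesssim\gamma$, and so $K_i^2\lesssim\kappa^2N\gamma$.

Finally, insert (11) and (13) into the first inequality of (9):
$$\Phi(Z_i^T)\le\log A+1+C\big(E_iK_i+\kappa^2E_i^2+\kappa^2\gamma\big)-cE_i^2\le\log A+1+C\big(K_i^2+\kappa^2\gamma\big).$$
Since $\max_kZ_i^T(k)\le\Phi(Z_i^T)$, the theorem follows. ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of Theorem 1

At each $(h,s)$ we have $Q^t_{i,h}\in[0,H]$ and
$$\|Q^t_{i,h}-Q^{t-1}_{i,h}\|_\infty\le\|V^t_{i,h+1}-V^{t-1}_{i,h+1}\|_\infty\le\alpha_tH.$$
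So Theorem 6(a) applies.

If all weighted regrets are at most $B/t+B'$, backward induction in Lemma 5 gives $\mathrm{Gap}(\bar\pi^T)\le eHB/T+HB'$. Since $\alpha_t\le2H/t$, the two bounds of Theorem 6 give the two claims. If $\eta H>1/2$, the first claim follows from $\mathrm{Gap}\le H$. ∎

### C.2 Proof of Theorem 2

Player 1 has $A$ actions. At every step the first action pays
$$\Delta=\min\Big\{1,\ \frac{H\log A}{2\eta(T+H)}\Big\},$$
and all other rewards are zero.

Since $u^t(1)\ge0$, (5) gives $\lambda_t=1$. For $k\ne1$,
$$R^t(1)-R^t(k)\le\eta\Delta\,(W_{t-1}/w_t+1)=\eta\Delta/\alpha_t.$$
Call $t$ *short* if $1/\alpha_t\le2(T+H)/H$. For short $t$ this difference is at most $\log A$, so $x^t(1)\le A/(2A-1)\le2/3$.

The output rule must use short indices often, whatever the weights are. Indeed,
$$\mathbb E\big[1/\alpha_{j_h}\mid j_{h-1}=t\big]=\sum_{j\le t}\frac{W_j}{W_t}=\sum_{j\le t}\Pr(j_h\le j\mid j_{h-1}=t)=\mathbb E\big[t-j_h+1\mid j_{h-1}=t\big].$$
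Summing over $h$ gives $\sum_h\mathbb E[1/\alpha_{j_h}]\le T+H$. By Markov's inequality, the expected number of steps with a short index is at least $H/2$. Always playing the first action therefore gains at least $H\Delta/6$. ∎

### C.3 Proof of Theorem 3

Put $L=\lfloor H/2\rfloor\ge H/3$ and $\mu=\eta L$. We use rewards in $[-1/2,1/2]$, since adding $1/2$ to all of them changes neither the policies nor the gap.

To *stop and pay $y_i$* means to enter an absorbing state that records the joint action. That state gives player $i$ the reward $y_i/L$ in each of the last $L$ steps, and nothing otherwise. Because $\alpha_1=1$, the value estimates of such states are exact in every round.

**Case 1: $\mu\ge20$.** Two players have three actions each, carrying the signs $+,+,-$. The other players are inactive. At step 1 the game stops and pays both players $-La_1a_2/2$, where $a_1,a_2$ are their signs.

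The two players have identical iterates. Let $m_t$ be their mean sign and put $f_t=-m_t$. Then
$$u^t(+)-u^t(-)=\mu f_t,\qquad u^t(+)+u^t(-)=\mu m_t^2\ge0.$$
By (5), $\lambda_t=1$. Hence, with $Y_t$ as in (6),
$$m_t=\tanh\big((\mu Y_t+\log2)/2\big).$$
We have $f_1=-1/3$, and $\mu\ge20$ gives conditions (b) and (c) of Lemma 10. So $m_t^2\ge1/9$ for all $t$. The average gain of the two deviations to a fixed sign is
$$\frac1{2\eta}\sum_t\alpha_T^t\mu m_t^2\ge\frac L{18}.$$

**Case 2: $\mu<20$.** Since $\mu\sqrt N\ge C_0/3$, taking $C_0$ large makes $N$ as large as we need. Most players will sustain an oscillation. Two further players convert it into a loss at each of $L$ steps.

*The response function.* Let $g$ be the piecewise linear function through the points
$$(-\tfrac32,1),\quad(-\tfrac23,0.95),\quad(-\tfrac13,0.95),\quad(0,-0.95),\quad(\tfrac23,-0.95),\quad(\tfrac32,-1),$$
extended as a constant on each side. Put $m(Y)=\tanh(\mu Y/2)$. For a vector of $N-3$ signs with average $\bar a$, define $F=g(m^{-1}(\bar a))$, where $m^{-1}(\pm1)=\pm\infty$.

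As $\mu<20$, we have $m'\gtrsim\mu$ on $[-3/2,3/2]$. So $g\circ m^{-1}$ is $(C/\mu)$-Lipschitz. If the signs are independent with mean $m(Y)$, then for large $C_0$,
$$|\mathbb EF-g(Y)|\le\frac C{\mu\sqrt{N-3}}\le0.01.\tag{15}$$

*The game.* There are $N-2$ *oscillators*, with actions $a_i\in\{\pm1\}$. There are two *bettors*, whose actions are "pass" and 100 copies of each sign. Put
$$r=\min\Big\{\frac12,\ \frac1{4\eta},\ \frac L5\tanh\frac\mu{12}\Big\}\gtrsim\min\{1,\eta H^2\}.$$
The game starts in a live state. At each live step $h\le L$, the rules are as follows.

- If exactly one bettor passes, that bettor receives $r$ and the other receives $-r$.
- If bettor 1 passes, the game stays live.
- Otherwise the game stops and pays oscillator $i$ the amount $La_iF(a_{-i})/2$, where $a_{-i}$ lists the other oscillators' signs. If both bettors chose signs $b_1,b_2$, it also pays bettor 1 the amount $L(b_1-b_2)F(a_{-1})/4$, and pays bettor 2 the negative of this.

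After step $L$ the live state pays nothing.

*The dynamics.* Fix a live step. The oscillators have identical iterates. So do the bettors, and their value estimates at live states are zero. The latter follows by induction on $t$ and backward on $h$: with zero continuation values they play a symmetric zero-sum game, in which identical strategies earn zero.

Let $q_t$ be a bettor's probability of passing, and let $\tilde m_t$ be its mean sign given that it bets. Let $m_t$ be an oscillator's mean sign. Put $f_t=(1-q_t)\mathbb EF$, and define $Y_t$ by (6). An oscillator has
$$u^t(+)-u^t(-)=\mu f_t,\qquad u^t(+)+u^t(-)=-\mu m_tf_t.\tag{16}$$
A bettor has
$$\nu^t(\text{pass})=r(1-q_t),\qquad\nu^t(\pm)=-rq_t+\tfrac L4(\pm1-\tilde m_t)f_t.$$
Its own expected payoff is zero, so $u^t(\text{pass})\ge0$. By (5), the bettors always have $\lambda_t=1$, and thus $\tilde m_t=\tanh(\mu Y_t/4)$.

We claim that in every round $q_t\le0.01$ and the oscillators have $\lambda_t=1$. This holds at $t=1$. Suppose it holds up to round $t$. For $j\le t$ we then have $m_j=m(Y_j)$, and (15) gives $|f_j-g(Y_j)|\le0.02$. The three conditions of Lemma 10 follow from the shape of $g$. Hence, for $2\le j\le t$, we have $|Y_j|\ge1/3$ and $|f_j|\ge0.9$, and the two have opposite signs.

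Since $m_1=0$, the sum in (16) is nonnegative in all rounds up to $t$. By (5), the oscillators have $\lambda_{t+1}=1$. For a bettor,
$$\nu^j(\text{pass})-\tfrac12\big(\nu^j(+)+\nu^j(-)\big)=r+\tfrac L4\tilde m_jf_j.$$
This equals $r$ for $j=1$. For $2\le j\le t$ it is at most $r-0.225L\tanh(\mu/12)\le0$. Therefore
$$R^{t+1}(\text{pass})-\tfrac12\big(R^{t+1}(+)+R^{t+1}(-)\big)\le2\eta r\le\tfrac12.$$
By the AM–GM inequality, $q_{t+1}\le e^{1/2}/200<0.01$. This proves the claim.

*The gap.* Under $\bar\pi^T$, bettor 1 earns zero. By always passing, it keeps the game live and earns at least $0.99r$ in expectation at each of $L$ steps. Hence
$$\mathrm{Gap}(\bar\pi^T)\ge0.99Lr\gtrsim\min\{H,\eta H^3\}.\qquad∎$$

### C.4 Proof of Corollary 4

(i) The original step size has $\eta^2H^2N=1/(576HN)$. When $HN\ge C\log A$, the second bound of Theorem 1 applies and $\eta^2H^2N\gamma\lesssim\log A$. Theorem 2 matches it for $T\ge H$, and gives $\Omega(H)$ for $T<H$.

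(ii) If $\eta\le C_0/(H\sqrt N)$, Theorem 2 gives
$$\mathrm{Gap}^*\gtrsim\min\Big\{H,\ \frac{H^3\sqrt N\log A}{T+H}\Big\}.$$
Otherwise Theorems 2 and 3 give
$$\mathrm{Gap}^*\gtrsim\min\Big\{H,\ \frac{H^2\log A}{\eta(T+H)}+\eta H^3\Big\}\gtrsim\min\Big\{H,\ H^{5/2}\sqrt{\frac{\log A}{T+H}}\Big\}.$$
Both bounds are $\Omega(H)$ when $T\le H$, so $T+H$ can be replaced by $T$.

For the upper bound, use $\eta=\sqrt{\log A/(HT)}$ in the first part of Theorem 1, or $\eta=c_0/(H\sqrt{N\log A})$ in the second. ∎

### C.5 Proof of Proposition 7

For $H=1$ the standard weights are $w_t=t$. Put $\delta=2/(\eta(T+1))\le1$ and $\epsilon=1/(1200\gamma)$. The rewards are
$$r_2=\delta\,\mathbf 1[a_2=+],\qquad r_1=\tfrac12\mathbf 1[a_2=-]+\epsilon\,\mathbf 1[a_1=+].$$

Player 2 has $V^t\le\delta$, so $u^t(+)\ge0$ and $\lambda_t=1$. Its log-odds of playing $+$ are $z_1=0$ and $z_t=(t+1)/(T+1)$ for $t\ge2$.

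Let $b_t=1/(2+2e^{z_t})$ be the expectation of the first term of $r_1$. The logistic function has slope at least $0.19$ on $[0,1]$. Hence $b_j-b_t\ge(t-j)/(12T)$ for $j\le t\le T$. Since $\sum_j\alpha_t^j(t-j)=(t-1)/3$, player 1 has
$$V^t\ge b_t+\frac{t-1}{36T},\qquad\text{so}\qquad u^t(+)\le\eta\Big(\epsilon-\frac{t-1}{36T}\Big).$$
For $T/2\le t\le T$, summing gives
$$R^t(-)\le R^t(+)\le\eta\Big(\epsilon T-\frac{(t-1)(t-2)}{108T}\Big)\le-\frac{\eta T}{1200}.$$
By (4), $\lambda_t\le1200\gamma/(\eta T)$. Also $R^t(+)-R^t(-)\le\eta\epsilon T$. So player 1's log-odds are at most one, and $x^t(-)\ge1/4$.

These rounds carry at least half of the output weight. Deviating to $+$ therefore gains at least $\epsilon/8\ge10^{-4}/\gamma$. ∎
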